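# Linearly Convergent Algorithms for General Quasi Complementarity Problems under Angle Conditions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noor and Al-Shemas proved that a projection algorithm for the general quasi complementarity problem converges when the data are Lipschitz continuous and strongly monotone with suitable constants. We replace both hypotheses by two angle conditions, in any real Hilbert space of dimension at least two. Let $F=T+A$ and $h=g-m$ be nonconstant. Suppose that the increments of $h$ make an angle at most $\omega<\pi/2$ with those of the argument, and the increments of $F$ make an angle at most $\theta<\pi/2$ with those of $h$. Then the problem has a unique solution, and a projection algorithm with variable steps, which never inverts $h$, converges to it linearly. Given the angles and a bound $D$ on the initial error, it reaches the error $\varepsilon D$ with $O_\omega(\cos^{-2}\theta\,\ln(1/\varepsilon))$ evaluations of $F$ and $h$. For fixed $\omega$ and $\theta\ge\pi/4$, this order is optimal among deterministic methods in high dimension. A variant that is given no constants also converges linearly.

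## 1. Introduction

Quasi variational inequalities and quasi complementarity problems describe equilibria whose constraints depend on the unknown state. Noor and Al-Shemas [10] treated a class of such problems defined by four mappings $T,A,g,m$ and a closed convex set $K$. With $F=T+A$ and $h=g-m$, their iteration is

$$u_{k+1}=u_k-h(u_k)+P_K[h(u_k)-\rho F(u_k)].\tag{1.1}$$

Their main result [10, Theorem 4.3] assumes that $T,g$ are strongly monotone with constants $\alpha,\delta$, and that $T,g,A,m$ are Lipschitz continuous with constants $\beta,\sigma,\gamma,\eta$. Its range of step sizes comes from the requirement

$$2\eta+2\sqrt{1-2\delta+\sigma^2}+\rho\gamma+\sqrt{1-2\alpha\rho+\beta^2\rho^2}<1,\tag{1.2}$$

which makes (1.1) a contraction.

Later work has relaxed the relation between the constants. For $g=I$ and $A=0$, Nesterov and Scrimali [9] obtained linear convergence when $\eta<\alpha/\beta$. Wachsmuth [15] proved unique solvability for $\eta<2\sqrt{\alpha\beta}/(\alpha+\beta)$ when $T$ is a gradient. Pang and Yao [11] worked with strong monotonicity of the pair $(F,h)$. Recently Le, Mazgouri and Théra [7] proved linear convergence of an implicit method for such pairs, and Smith and Jalilzadeh [14] proved it for a damped form of (1.1) under conditions on the projection residual. The last two papers allow nonmonotone $h$, which we do not. Each of these linear rates, however, rests on a Lipschitz condition and a condition of strong monotonicity type.

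We show that two angle bounds suffice for a linear rate. The mappings may fail to be Lipschitz continuous on every ball, and they may be degenerate at the solution. In dimension at least two, our hypothesis follows from (1.2), from the two bounds on $\eta$ above, and from any condition that makes (1.1) a contraction uniformly in $K$. The fixed-step iteration (1.1) can fail in this generality, so we modify it. The resulting rate depends only on the angles. A lower bound shows that its dependence on $\theta$ is asymptotically optimal for deterministic methods in high dimension, as $\theta\to\pi/2$.

Several ingredients come from earlier work. Mappings of bounded angle are the $\delta$-monotone mappings of Kovalev [6], who proved that they are quasisymmetric. Geometrically decreasing step lengths under an angle condition go back to Shor and Goffin in unconstrained minimization; see [4]. Constrained steps of prescribed length were studied by Ferris and Zavriev [2] and by Richtárik, Gruntkowska and Li [13]. Our one-step estimate is an inexact version of [13, Theorem 3.1]. The linear rates for the iterates in [13, Theorems 3.3 and 3.7] concern smooth strongly convex minimization with $h=I$, and the second uses the unknown distance to the solution. Here we treat two non-Lipschitz, nonpotential mappings. The main point is that $h$ need only be tracked to within a fixed fraction of the step length, and that this costs a bounded number of evaluations per step on average.

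Section 2 states the problem and compares the hypotheses. Section 3 gives the algorithm, and Section 4 proves the upper and lower bounds.

## 2. Formulation and Basic Results

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, for instance $\mathbb R^n$ with $n\ge 2$. The set $K\subset H$ is nonempty, closed and convex, and $P_K$ is the projection onto it. Given $T,A,g,m:H\to H$ and $K(u)=m(u)+K$, we seek $u$ such that

$$g(u)\in K(u),\qquad \langle Tu+A(u),\,v-g(u)\rangle\ge0\quad\text{for all }v\in K(u).$$

In terms of $F=T+A$ and $h=g-m$, this reads

$$h(u)\in K,\qquad \langle F(u),\,y-h(u)\rangle\ge0\quad\text{for all }y\in K.\tag{2.1}$$

Its solutions are the fixed points of (1.1). If $K$ is a cone with dual cone $K^*$, then (2.1) is the general quasi complementarity problem

$$h(u)\in K,\qquad F(u)\in K^*,\qquad\langle h(u),F(u)\rangle=0.\tag{2.2}$$

**Definition 2.1.** Let $0\le\omega<\pi/2$. A mapping $f:H\to H$ *has angle at most* $\omega$ if

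$$\langle f(u)-f(v),u-v\rangle\ge\cos\omega\,\|f(u)-f(v)\|\,\|u-v\|\quad\text{for all }u,v.$$

**Condition (A).** The mappings $F$ and $h$ are nonconstant, and there are $\omega,\theta\in[0,\pi/2)$ such that $h$ has angle at most $\omega$ and

$$\langle F(u)-F(v),h(u)-h(v)\rangle\ge\cos\theta\,\|F(u)-F(v)\|\,\|h(u)-h(v)\|\quad\text{for all }u,v.\tag{2.3}$$

We use two elementary facts. Angles between nonzero vectors satisfy the triangle inequality. Also, if $p\ne0$ and $\|p-d\|\le s\|p\|$ with $s<1$, then the angle between $p$ and $d$ is at most $\arcsin s$.

**Proposition 2.1.** *Condition (A) holds in each of the following cases.*

(i) *$F$ and $h$ are nonconstant and have angles at most $\omega_1$ and $\omega$, with $\omega_1+\omega<\pi/2$. Here one can take $\theta=\omega_1+\omega$.*

(ii) *$F$ and $h$ are Lipschitz continuous, $h$ is strongly monotone, and $\langle F(u)-F(v),h(u)-h(v)\rangle\ge\mu\|u-v\|^2$ for some $\mu>0$ and all $u,v$.*

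(iii) *For some $\rho>0$ and $s<1$, the mapping $I-h+P_L(h-\rho F)$ is $s$-Lipschitz for every closed subspace $L$.*

**Proof.** Part (i) is the triangle inequality for angles. In (ii), take $\cos\theta=\mu/(\operatorname{Lip}F\cdot\operatorname{Lip}h)$, and let $\cos\omega$ be the strong monotonicity constant of $h$ divided by $\operatorname{Lip}h$.

For (iii), let $d=u-v\ne0$, $p=h(u)-h(v)$ and $f=F(u)-F(v)$. The choices $L=\{0\}$ and $L=H$ give

$$\|d-p\|\le s\|d\|,\qquad \|d-\rho f\|\le s\|d\|.$$

Hence $p,f\ne0$, the mapping $h$ has angle at most $\arcsin s$, and $\rho\|f\|\le(1+s)\|d\|$. The choice $L=\mathbb Rp$ gives $\|d-\rho P_Lf\|\le s\|d\|$. Since $\langle p,d\rangle>0$, the vector $P_Lf$ is a positive multiple of $p$, and $\rho\|P_Lf\|\ge(1-s)\|d\|$. Therefore

$$\langle f,p\rangle=\|P_Lf\|\,\|p\|\ge\frac{1-s}{1+s}\|f\|\,\|p\|.\qquad\blacksquare$$

**Remark 2.1.** Inequality (1.2) implies (iii), because its left side bounds $2\operatorname{Lip}(I-h)+\operatorname{Lip}(I-\rho F)$. The condition of [9] is an instance of (i), with $\sin\omega=\eta$ and $\cos\omega_1=\alpha/\beta$. The same is true of the condition of [15], since an $\alpha$-strongly monotone, $\beta$-Lipschitz gradient admits $\cos\omega_1=2\sqrt{\alpha\beta}/(\alpha+\beta)$.

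**Example 2.1.** For $p>0$, let $\psi_p(u)=\|u\|^{p-1}u$ on $\mathbb R^n$, with $\psi_p(0)=0$. At $u\ne0$ its derivative is symmetric, with eigenvalues $\|u\|^{p-1}$ and $p\|u\|^{p-1}$. A positive multiple of the derivative is therefore within $|p-1|/(p+1)$ of the identity. Integration along segments avoiding $0$, followed by continuity, shows that $\psi_p$ has angle at most $\arcsin(|p-1|/(p+1))$.

An angle bound is preserved by translations, positive combinations and pointwise limits. Take a dense sequence $(a_j)$ and any vector $w$, and set

$$F(u)=\psi_3(u)+w,\qquad h(u)=\sum_{j\ge1}c_j\psi_{1/2}(u-a_j),\qquad c_j=2^{-j}(1+\|a_j\|)^{-1/2}.$$

The angles are at most $\pi/6$ and $\arcsin(1/3)$, so (A) holds. Yet $h$ is Lipschitz continuous on no ball, because $\langle h(a_j+d)-h(a_j),d\rangle\ge c_j\|d\|^{3/2}$. Neither $F$ nor the pair $(F,h)$ is strongly monotone near $0$.

Fixed steps cannot handle condition (A). For $K=\mathbb R^n$, $h=I$ and $F=\psi_{1/2}$, iteration (1.1) increases $\|u_k\|$ whenever $0<\|u_k\|<\rho^2/4$. Whatever $\rho>0$ is chosen, it converges to the solution $0$ only if it lands on it exactly.

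## 3. Iterative Algorithms

The following lemma takes the place of both Lipschitz continuity and strong monotonicity. It is a form of Kovalev's quasisymmetry theorem [6]. We include a proof because the algorithm uses explicit constants.

**Lemma 3.1.** *For $0\le\theta<\pi/2$ there are numbers $C_\theta\ge1$ and $0<a_\theta\le1\le b_\theta$, depending only on $\theta$, with the following property. If $f:H\to H$ has angle at most $\theta$, $y\ne z$ and $s=\|x-z\|/\|y-z\|$, then*

$$\|f(x)-f(z)\|\le C_\theta\max\{s^{a_\theta},s^{b_\theta}\}\,\|f(y)-f(z)\|.\tag{3.1}$$

**Proof.** Put $\chi=\pi/2-\theta$ and $\nu=\sin(\chi/2)$. Let $O(c,r)$ denote the diameter of the image under $f$ of the closed ball $B(c,r)$.

First let $r=\|y-z\|$, $e=(y-z)/r$ and $c=(y+z)/2$. For $p\in B(c,\nu r/2)$, both $p-z$ and $y-p$ make an angle at most $\chi/2$ with $e$. Since $\cos(\theta+\chi/2)=\nu$,

$$\nu\big(\|f(p)-f(z)\|+\|f(y)-f(p)\|\big)\le\langle f(y)-f(z),e\rangle .$$

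Adding this for two points $p,p'$ and using the triangle inequality gives

$$O(c,\nu r/2)\le\|f(y)-f(z)\|/\nu.\tag{3.2}$$

Next let $c$ and $r>0$ be arbitrary, put $\lambda=1/\cos(\chi/2)$, and suppose $0<\|x-c\|\le\lambda r$. In a plane through $x$ and $c$, draw the two tangents from $x$ to the circle with centre $c$ and radius $\|x-c\|/\lambda$. Their points of contact $p_\pm$ lie in $B(c,r)$, and the vectors $x-p_\pm$ make the angle $\pi-\chi$.

The vectors $f(x)-f(p_\pm)$, if both are nonzero, thus make an angle at least $\pi-\chi-2\theta=\chi$. In every case,

$$\cos\theta\,\|f(x)-f(p_+)\|\le\|f(p_+)-f(p_-)\|\le O(c,r).$$

Hence $O(c,\lambda r)\le\Lambda O(c,r)$, where $\Lambda=1+2/\cos\theta$. Define $b=b_\theta\ge1$ by $\lambda^b=\Lambda$. Iteration gives $O(c,sr)\le\Lambda s^bO(c,r)$ for $s\ge1$.

If $s\ge1$ and $\|x-z\|\le s\|y-z\|$, then $x$ and $z$ lie within $3s\|y-z\|/2$ of $(y+z)/2$. With (3.2) we obtain

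$$\|f(x)-f(z)\|\le C's^b\|f(y)-f(z)\|,\qquad C'=\Lambda(3/\nu)^b/\nu.\tag{3.3}$$

It remains to treat $0<s<1$ in (3.1). Let $e=(x-z)/\|x-z\|$ and $\phi(r)=\langle f(z+re)-f(z),e\rangle$. By (3.3), applied with centre $z+re$,

$$\phi(2r)-\phi(r)\ge\cos\theta\,\|f(z+2re)-f(z+re)\|\ge\frac{\cos\theta}{C'}\,\phi(r).$$

Define $a=a_\theta\in(0,1]$ by $2^a=1+\cos\theta/C'$. Take $r=\|x-z\|$ and an integer $j$ with $2^j\le1/s<2^{j+1}$. Then

$$\cos\theta\,\|f(x)-f(z)\|\le\phi(r)\le2^{-aj}\phi(2^jr)\le(2s)^aC'\|f(y)-f(z)\|.$$

Thus (3.1) holds with $C_\theta=2C'/\cos\theta$. $\blacksquare$

If $f$ is nonconstant, (3.1) shows that it is injective, continuous and bounded on bounded sets. Exchanging $x$ and $y$ shows that $\|f(x)-f(z)\|\ge C_\theta^{-1}s^{a_\theta}\|f(y)-f(z)\|$ for $s\ge1$. In particular $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. For $x,y\ne z$, the two estimates give

$$a_\theta\left|\ln\frac{\|x-z\|}{\|y-z\|}\right|\le\ln C_\theta+\left|\ln\frac{\|f(x)-f(z)\|}{\|f(y)-f(z)\|}\right|.\tag{3.4}$$

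**Lemma 3.2.** *Under (A), the mapping $h$ is bijective, and $M=F\circ h^{-1}$ is injective and has angle at most $\theta$. Problem (2.1) has exactly one solution.*

**Proof.** We use the theorem of Browder [1] and Hartman and Stampacchia [5]. Let $f:H\to H$ be continuous and monotone, and suppose that $\langle f(x),x-z\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, for some $z\in K$. Then some $x\in K$ satisfies $\langle f(x),y-x\rangle\ge0$ for all $y\in K$.

By the preceding observations, every nonconstant mapping of angle less than $\pi/2$ meets these hypotheses. Applying the theorem to $h-w$ on all of $H$, for arbitrary $w$, shows that the injective mapping $h$ is onto. By (2.3), the nonconstant mapping $M$ has angle at most $\theta$. It is therefore injective, and hence strictly monotone. Its variational inequality on $K$ has exactly one solution $x^*$, and $u$ solves (2.1) if and only if $h(u)=x^*$. $\blacksquare$

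From now on $u^*$ is the solution and $x^*=h(u^*)$.

**Remark 3.1.** As in [10, Remark 3.1], the complementarity problem has a symmetry: (2.2) is unchanged when $(F,h,K)$ is replaced by $(h,F,K^*)$. In case (i) of Proposition 2.1, one of the two angles is less than $\pi/4$. If $K$ is a cone, we may therefore arrange that (A) holds with $\omega=\pi/4$ and the same $\theta$. Constants below that depend only on $\omega$ are then absolute.

The algorithm keeps a point $z_k\in K$ and a point $u_k$ for which $h(u_k)$ is close to $z_k$.

**ALGORITHM 3.1**

Choose distinct points $v,v'$, a number $R\ge\|h(v)-h(v')\|$ and a tolerance $\kappa\in(0,1)$. Put

$$\tau=\frac{\cos\theta}{1+2\kappa},\qquad q=\big(1+(1-\kappa)^2\tau^2\big)^{-1/2},\qquad t_k=\tau Rq^{k+1},\tag{3.5}$$

$$\mu_k=\frac{\|F(v)-F(v')\|}{2C_\theta}\Big(\frac{\kappa t_k}{2R}\Big)^{b_\theta},\qquad\bar\rho_k=\frac{t_k}{2\kappa\mu_k}.\tag{3.6}$$

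Start with $u=v$, $\ell=\|v-v'\|$ and $z_0=P_Kh(v)$. For $k=0,1,2,\dots$ perform two steps.

*Step 1.* While $r=h(u)-z_k$ has norm greater than $\kappa t_k$, make the following *move*. Call a length $\ell$ *short* if

$$\big\|h(u-\ell r/\|r\|)-h(u)\big\|\le\cos\omega\,\|r\|.$$

If the current $\ell$ is short, double it as long as $2\ell$ is short. Otherwise halve it until it is short. Then replace $u$ by $u-\ell r/\|r\|$, and keep $\ell$ for the next move. When the loop ends, put $u_k=u$.

*Step 2.* Put

$$z_{k+1}=P_K[z_k-\rho_kF(u_k)],$$

where $\rho_k\in(0,\bar\rho_k]$ is chosen so that

$$\|z_{k+1}-z_k\|\le t_k,\quad\text{and either}\quad\|z_{k+1}-z_k\|\ge(1-\kappa)t_k\quad\text{or}\quad\rho_k=\bar\rho_k.\tag{3.7}$$

**Remark 3.2.** By Lemma 3.2, $\mu_k>0$. The first move after Step 2 has the form $u_k-\lambda\big(h(u_k)-P_K[z_k-\rho_kF(u_k)]\big)$ with $\lambda>0$. This is (1.1) with variable steps and with $z_k$ in place of $h(u_k)$ inside the projection.

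## 4. Convergence Analysis

We assume (A), and first show that both steps are finite procedures. Note that $2^{-1/2}\le q<1$ and $t_k\le Rq^k$.

**Lemma 4.1.** *Each move is well defined. Let $r$ and $r^+$ be the residuals before and after it, and put $\Delta=\|r^+-r\|$. With $c_0=\cos\omega/(2^{b_\omega}C_\omega)$,*

$$c_0\|r\|\le\Delta\le\|r\|,\qquad\|r^+\|^2\le(1-c_0\cos\omega)\|r\|^2.\tag{4.1}$$

*In particular, Step 1 terminates. A move that multiplies the stored length by $2^i$ uses at most $|i|+2$ evaluations of $h$.*

**Proof.** All sufficiently small lengths are short, by continuity. All sufficiently large ones are not, since $\|h(u)\|\to\infty$ as $\|u\|\to\infty$. So the search ends, within the stated number of evaluations, at a short $\ell$ for which $2\ell$ is not short. By (3.1) with $s=2$,

$$\Delta\le\cos\omega\,\|r\|<2^{b_\omega}C_\omega\Delta.$$

The vector $r^+-r$ is an increment of $h$ along the direction $-r$. Hence

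$$\|r^+\|^2\le\|r\|^2-2\cos\omega\,\|r\|\Delta+\Delta^2\le\|r\|^2-\cos\omega\,\|r\|\Delta,$$

which gives (4.1). $\blacksquare$

**Lemma 4.2.** *A step size satisfying (3.7) can be found with*

$$O\Big(\ln\Big(2+\ln^+\frac{\|F(u_k)\|}{2\kappa\mu_k}\Big)\Big)$$

*projections, where $\ln^+=\max\{\ln,0\}$ and the implied constant depends only on $\kappa$.*

**Proof.** Put $w=F(u_k)$ and $r(\rho)=z_k-P_K[z_k-\rho w]$. Since $z_k\in K$, we have $\|r(\rho)\|\le\rho\|w\|$. If $\|r(\bar\rho_k)\|\le t_k$, take $\rho_k=\bar\rho_k$.

Otherwise $\rho'=t_k/\|w\|$ and $\rho''=\bar\rho_k$ satisfy

$$\rho'<\rho'',\qquad\|r(\rho')\|\le t_k<\|r(\rho'')\|.$$

Repeatedly replace one of them by $\sqrt{\rho'\rho''}$, preserving these inequalities, until $\rho'\ge(1-\kappa)\rho''$. Each replacement halves $\ln(\rho''/\rho')$, which gives the count.

The variational characterizations of the two projections, added together, give

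$$\langle r(\rho')/\rho'-r(\rho'')/\rho'',\ r(\rho')-r(\rho'')\rangle\le0.$$

By the Cauchy–Schwarz inequality we obtain the familiar relation (cf. [3])

$$\big(\|r(\rho')\|/\rho'-\|r(\rho'')\|/\rho''\big)\big(\|r(\rho')\|-\|r(\rho'')\|\big)\le0.$$

The second factor is negative. Thus $\|r(\rho')\|\ge(\rho'/\rho'')\|r(\rho'')\|\ge(1-\kappa)t_k$, and $\rho_k=\rho'$ satisfies (3.7). $\blacksquare$

We now prove the main result.

**Theorem 4.1.** *Let $\dim H\ge2$, let $K$ be nonempty, closed and convex, and assume (A). Then (2.1) has a unique solution $u^*$. Run Algorithm 3.1 with $R\ge\|h(v)-h(u^*)\|$, and put*

$$\Gamma=\frac{R}{\|h(v)-h(v')\|}\ge1,\qquad D=\max\{\|v-u^*\|,\|v-v'\|\}.$$

*Then, for all $k\ge0$,*

$$\|h(u_k)-h(u^*)\|\le2Rq^k,\tag{4.2}$$

$$\|u_k-u^*\|\le2D\,(4C_\omega\Gamma)^{1/a_\omega}\,q^{k/b_\omega}.\tag{4.3}$$

*Computing $u_0,\dots,u_N$ takes at most $N+2$ evaluations of $F$ and*

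$$O\big(N+\ln(2\Gamma/\cos\theta)\big)\tag{4.4}$$

*evaluations of $h$, with an implied constant depending only on $\omega$ and $\kappa$. Iteration $k$ takes $O(\ln(k+2))$ projections, with an implied constant that may depend on all the data.*

**Proof.** *(a) A lower bound for $M$.* The points $h(v)$ and $h(v')$ lie within $2R$ of $x^*$. Suppose $\|x-x^*\|\ge\kappa t_k$. Applying (3.1) to $M$ twice, with centre $x^*$, gives

$$\|F(v)-F(v')\|\le2C_\theta\Big(\frac{2R}{\kappa t_k}\Big)^{b_\theta}\|M(x)-M(x^*)\|.$$

In other words,

$$\|M(x)-M(x^*)\|\ge\mu_k\quad\text{whenever}\quad\|x-x^*\|\ge\kappa t_k.\tag{4.5}$$

*(b) Convergence of $z_k$.* We show by induction that

$$\|z_k-x^*\|\le Rq^k.\tag{4.6}$$

For $k=0$ this holds because $P_K$ is nonexpansive. Assume it for $k$, and write

$$p=z_{k+1}-x^*,\qquad d=h(u_k)-x^*,\qquad f=F(u_k)-F(u^*).$$

The characterization of the projection and the inequality $\langle F(u^*),p\rangle\ge0$ give

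$$\langle z_k-z_{k+1},p\rangle\ge\rho_k\langle F(u_k),p\rangle\ge\rho_k\langle f,p\rangle.\tag{4.7}$$

Expanding $\|z_k-x^*\|^2$, we obtain

$$\|p\|^2\le R^2q^{2k}-\|z_{k+1}-z_k\|^2-2\rho_k\langle f,p\rangle.\tag{4.8}$$

Suppose, for a contradiction, that $\|p\|>Rq^{k+1}$. By (3.5), Step 1 and (3.7),

$$\cos\theta\,\|p\|>(1+2\kappa)t_k,\qquad\|p-d\|\le(1+\kappa)t_k.\tag{4.9}$$

In particular $\|d\|>\kappa t_k$, so $\|f\|\ge\mu_k$ by (4.5).

The angle $\psi$ between $p$ and $d$ is acute, and $\sin\psi\le\|p-d\|/\|p\|<\cos\theta$. Thus $\theta+\psi<\pi/2$, and

$$\cos\theta=\cos(\theta+\psi)\cos\psi+\sin(\theta+\psi)\sin\psi\le\cos(\theta+\psi)+\sin\psi.$$

By (2.3), the angle between $f$ and $p$ is at most $\theta+\psi$. With (4.9) this yields

$$\langle f,p\rangle\ge\|f\|\big(\cos\theta\,\|p\|-\|p-d\|\big)\ge\kappa t_k\mu_k>0.$$

By (3.7), either $\|z_{k+1}-z_k\|\ge(1-\kappa)t_k$, or $\rho_k=\bar\rho_k$. In the second case $2\rho_k\langle f,p\rangle\ge t_k^2$. In both cases (4.8) gives

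$$\|p\|^2\le R^2q^{2k}-(1-\kappa)^2t_k^2=R^2q^{2k+2}\big(q^{-2}-(1-\kappa)^2\tau^2\big)=R^2q^{2k+2}.$$

This contradiction proves (4.6). Since $\|h(u_k)-z_k\|\le\kappa t_k\le Rq^k$, inequality (4.2) follows.

*(c) Convergence of $u_k$.* Suppose $u_k\ne u^*$, and put $s=2D/\|u_k-u^*\|$. Both $v$ and $v'$ lie within $2D$ of $u^*$. By (3.1) and (4.2),

$$R/\Gamma=\|h(v)-h(v')\|\le4C_\omega\max\{s^{a_\omega},s^{b_\omega}\}Rq^k.$$

Hence $1/s\le(4C_\omega\Gamma q^k)^{1/e}$ for $e=a_\omega$ or for $e=b_\omega$. Either inequality implies (4.3).

*(d) The cost.* The mapping $F$ is evaluated only at $v,v',u_0,\dots,u_{N-1}$. The sequence $F(u_k)=M(h(u_k))$ is bounded, and $\ln(1/\mu_k)$ is an affine function of $k$. Lemma 4.2 therefore gives the number of projections.

It remains to count the evaluations of $h$. Implied constants now depend only on $\omega$ and $\kappa$. In iteration $0$, the residual starts with norm at most $R$ and must fall to $\kappa\tau qR$. In iteration $k\ge1$, it starts with norm at most $2t_{k-1}$ and must fall to $\kappa qt_{k-1}$. By Lemma 4.1, the number $J$ of moves in iterations $0,\dots,N$ satisfies

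$$J=O\big(N+\ln(2/\cos\theta)\big).$$

We may assume $J\ge1$. For the $j$th move, let $\ell_j$ be its length, $r_j$ the norm of the residual before it, and $\Delta_j$ the norm of the increment of $h$. Regard the passage from $v'$ to $v$ as move $0$, so that $\ell_0=\|v-v'\|$ and $\Delta_0=R/\Gamma$. Consecutive moves share an endpoint. By (3.4) and Lemma 4.1, move $j$ therefore costs

$$O\big(1+|\ln(\Delta_j/\Delta_{j-1})|\big)$$

evaluations.

For $j\ge2$ we claim that $r_j\le(2/\kappa)r_{j-1}$. If the two moves belong to the same iteration, the residual has decreased. If move $j-1$ belongs to iteration $k$ and move $j$ to a later one, then $r_{j-1}>\kappa t_k$ and $r_j\le2t_k$. This proves the claim.

By (4.1), it follows that $\Delta_j/\Delta_{j-1}\le2/(c_0\kappa)$ for $j\ge2$. Also $\Delta_1/\Delta_0\le2\Gamma$, $\Delta_0\le R$ and $\Delta_J\ge c_0\kappa t_N$. Using $|\ln x|=2\ln^+x-\ln x$ and telescoping, we find

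$$\sum_{j=1}^J\Big|\ln\frac{\Delta_j}{\Delta_{j-1}}\Big|\le2\ln(2\Gamma)+2J\ln\frac2{c_0\kappa}+\ln\frac R{c_0\kappa t_N}.$$

Finally, $R/t_N\le2^{(N+1)/2}/\tau$. This proves (4.4). $\blacksquare$

The next theorem shows how to choose $R$, and how to do without prior information. An *evaluation* means an evaluation of $F$ or of $h$.

**Theorem 4.2.** *Let $\dim H\ge2$, assume (A), and let $v$ be any starting point.*

(i) *Given $\theta$, $\omega$, a positive bound $D\ge\|v-u^*\|$ and $\varepsilon\in(0,1/2]$, Algorithm 3.1 finds $u$ with $\|u-u^*\|\le\varepsilon D$ in at most $c_\omega\cos^{-2}\theta\,\ln(1/\varepsilon)$ evaluations.*

(ii) *Given only $\theta$ and $\omega$, a restarted version has error at most $C\exp(-c'_\omega N\cos^2\theta)$ after $N$ evaluations.*

(iii) *A version that is given none of $\theta,\omega,D$ has error at most $C\exp(-c_{\theta,\omega}N)$ after $N$ evaluations.*

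*The positive constants $c_\omega,c'_\omega,c_{\theta,\omega}$ depend only on their subscripts. The constant $C$ may depend on the problem and on $v$.*

**Proof.** (i) Choose $v'$ with $\|v-v'\|=D$, and put $R=C_\omega\|h(v)-h(v')\|$ and $\kappa=1/4$. By (3.1), $R\ge\|h(v)-h(u^*)\|$. Moreover $\Gamma=C_\omega$ and

$$\ln(1/q)=\tfrac12\ln\big(1+\tfrac14\cos^2\theta\big)\ge\tfrac1{10}\cos^2\theta.$$

The assertion follows from (4.3) and (4.4). The number of iterations is determined in advance by $\theta,\omega,\varepsilon$.

(ii) For $j=1,2,\dots$, run (i) from $v$ with $D_j=2^{2^j}$ and $\varepsilon_j=D_j^{-2}$. Report the output of the last completed run, or $v$ if there is none. Every run is finite by Lemmas 4.1 and 4.2, whether or not $D_j$ is a valid bound.

For all but finitely many $j$ the bound is valid. Run $j$ then has error at most $2^{-2^j}$ and costs $O_\omega(2^j\cos^{-2}\theta)$ evaluations. Summing this geometric series gives (ii), with the cost of the early runs absorbed in $C$.

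(iii) We first compare the error with the computable residual

$$E(u)=\|r\|,\qquad r=h(u)-P_K[h(u)-F(u)].$$

Let $d=h(u)-x^*$ and $f=F(u)-F(u^*)$. As in (4.7), $\langle r-f,d-r\rangle\ge0$. Hence

$$\|r\|^2+\cos\theta\,\|f\|\,\|d\|\le\|r\|(\|d\|+\|f\|),$$

and so

$$\tfrac12\cos\theta\,\min\{\|d\|,\|f\|\}\le E(u)\le\|d\|+\|f\|.$$

Apply (3.1) to $h$ and to $M$, in both directions, with fixed comparison points. With $\xi=\|u-u^*\|$, this gives positive constants $C_1,C_2$, depending on the problem, such that

$$E(u)\ge C_1\min\{\xi,1\}^{b_\theta b_\omega}\ \text{ for all }u,\qquad E(u)\le C_2\,\xi^{a_\theta a_\omega}\ \text{ if }\xi\le1.\tag{4.10}$$

Now interleave copies $i=1,2,\dots$ of method (ii), where copy $i$ uses $\arccos2^{-i}$ for both angles. Give the $n$th evaluation to copy $i$ when $2^{i-1}$ is the largest power of two dividing $n$. Each copy also computes $E$ at its outputs, at a cost of two evaluations per run. Report the output with the least residual so far, or $v$ if there is none. A copy with incorrect angles may stay in Step 1 forever, but it uses only its own share of the evaluations.

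Let $i$ be the least index with $\arccos2^{-i}\ge\max\{\theta,\omega\}$. Part (ii) applies to this copy, which receives at least $\lfloor N/2^i\rfloor$ of the first $N$ evaluations. By the second inequality in (4.10), the least residual decreases geometrically in $N$, at a rate depending only on $\theta$ and $\omega$. The first inequality in (4.10) then gives (iii). $\blacksquare$

We finish with a lower bound. It uses the resisting-oracle method of Nemirovski and Yudin [8], applied to a shift operator as in the bounds of Park and Ryu [12] for contractions.

**Theorem 4.3.** *Let $0<\theta<\pi/2$, $N\ge1$ and $n\ge2N+2$. Take $K=\mathbb R^n$ and $h=I$. For every deterministic method using at most $N$ evaluations of $F$, there is an affine $F$ satisfying (A) with angles $\theta$ and $\omega=0$, such that $\|u^*\|=1$ and the output $u$ satisfies*

$$\|u-u^*\|\ge\sin^N\theta.$$

**Proof.** Write $s=\sin\theta$ and $c=\cos\theta$. We may assume that the method makes exactly $N$ queries $w_1,\dots,w_N$. Call its output $w_{N+1}$.

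When $w_i$ is presented, choose a unit vector $e_{i-1}$ orthogonal to $w_1,\dots,w_i$ and to $e_0,\dots,e_{i-2}$. The bound on $n$ makes this possible. For $i\le N$, give the answer

$$w_i-ce_0-s\sum_{j=0}^{i-2}\langle w_i,e_j\rangle e_{j+1}.$$

At the end, put $p_j=e_j$ for $0\le j\le N-2$ and $p_{N-1}=ce_{N-1}+se_N$, and define

$$Qu=\sum_{j=0}^{N-1}\langle u,p_j\rangle e_{j+1},\qquad F(u)=u-ce_0-sQu.$$

This $F$ agrees with all the answers, since $w_i\perp p_j$ for $j\ge i-1$. The vectors $p_j$ are orthonormal, so $\|Q\|=1$. Hence $F$ is nonconstant and has angle at most $\theta$. Substitution shows that its zero is the unit vector

$$u^*=c\sum_{j=0}^{N-1}s^je_j+s^Ne_N.$$

Since $w_{N+1}\perp e_N$, we conclude that $\|w_{N+1}-u^*\|\ge s^N$. $\blacksquare$

**Remark 4.1.** For $\theta\ge\pi/4$ we have $\ln(1/\sin\theta)\le\cos^2\theta$. A deterministic method that works in every dimension therefore needs at least $\cos^{-2}\theta\,\ln(1/\varepsilon)$ evaluations. Thus Theorem 4.2(i) is optimal up to a factor depending on $\omega$.

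The comparison is closer if we count only evaluations of $F$ and ask for $\|h(u)-h(u^*)\|\le\varepsilon R$. The upper bound is $2+\lceil\ln(2/\varepsilon)/\ln(1/q)\rceil$, and the lower bound is $\ln(1/\varepsilon)/\ln(1/\sin\theta)$. As $\varepsilon\to0$ and then $\kappa\to0$, their ratio tends to

$$\frac{-\ln(1-\cos^2\theta)}{\ln(1+\cos^2\theta)}.$$

This is less than $2$ for $\theta\ge\pi/4$, and it tends to $1$ as $\theta\to\pi/2$. These statements concern the whole class (A). Specialized methods can be faster on its subclasses.

**Remark 4.2.** Neither angle bound can be relaxed to $\pi/2$. For $K=\mathbb R^2_+$, $h=I$ and $F(u)=(-1-u_2,u_1)$, inequality (2.3) holds with $\theta=\pi/2$, but (2.2) has no solution. For the other angle, let $F$ and $h$ both equal the mapping of Theorem 4.3, built with $\omega$ in place of $\theta$. Then (2.3) holds with $\theta=0$, and the error after $N$ evaluations is at least $\sin^N\omega$. So no dimension-free linear rate for deterministic methods persists as $\omega\to\pi/2$.

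The assumption $\dim H\ge2$ is also needed. On the real line, $F(u)=e^u$ has angle $0$ and has no zero.
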